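\documentclass[final]{siamltex}
\usepackage{amsfonts,amssymb,amsmath}
\def\ub{{\bf u}}
\def\cL{{\mathcal L}}
\def\cG{{\mathcal G}}

\begin{document}

\title{Locally assembled projection preconditioners for two-fluid Stokes flow: worst-case bounds in the viscosity contrast}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Projection method based preconditioners for variable viscosity Stokes flow combine velocity solves, weighted Poisson solves and stencil operations. We ask how much a good choice of the weights can gain. The setting is the staggered discretization on an $n\times n$ grid, with a viscosity that takes the values $1$ and $K$ in an arbitrary cellwise pattern. The preconditioner is any fixed composition of such steps, with exact solves, polynomially bounded scaling, and coefficients that depend locally on the viscosity. Up to powers of $\log(nK)$, we prove two lower bounds. For a symmetric positive definite Schur complement approximation of this kind, some pattern gives a condition number of order $K$, even after a number of eigenvalues proportional to $n^2$ is discarded. For GMRES with any such preconditioner, and $n\ge K^{5/2}$, some pattern and right-hand side require of order $\sqrt K$ iterations. In the steady case both orders are attained by the projection preconditioner whose pressure step ignores the viscosity, which is therefore worst-case optimal in the class up to logarithms. The results are unconditional. The patterns used have features at the grid scale.
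\end{abstract}

\begin{keywords}
projection method, preconditioning, variable viscosity Stokes equations, GMRES, lower bounds
\end{keywords}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{LOCALLY ASSEMBLED PROJECTION PRECONDITIONERS}{LOCALLY ASSEMBLED PROJECTION PRECONDITIONERS}

\section{Introduction}
We study iterative solvers for the Stokes equations
\begin{equation}\label{stokes}
\left\{\begin{array}{ll}
\rho\frac{\partial\ub}{\partial t}-\nabla\cdot\big(\mu(\nabla\ub+\theta\nabla\ub^T)\big)+\nabla p={\bf f}\quad&\mbox{in }\Omega,\\
-\nabla\cdot\ub=g&\mbox{in }\Omega,
\end{array}\right.
\end{equation}
in a square with no-slip walls. Here $\theta=0$ gives the Laplacian form of the viscous term and $\theta=1$ the stress form. The density is constant. The viscosity takes two values, whose ratio $K$ is called the contrast.

Griffith \cite{griffith} used one step of the projection method as a preconditioner for the staggered grid discretization of (\ref{stokes}). Cai \cite{cai} analyzed it for constant viscosity. In the steady case, he showed that the nonzero eigenvalues lie in $[\beta^2,1]$, where $\beta$ is the inf-sup constant, and that only $O(n)$ of them differ from $1$ on an $n\times n$ grid. The companion paper \cite{cnbgd} turns to variable coefficients. Its experiments indicate that the coupled problem costs little more than the velocity and pressure subproblems, even at large contrast. Much work has gone into weighting the pressure step by the viscosity. The main choices are the local viscosity approximation \cite{or,go,cnbgd} and weighted versions \cite{may,rudi} of the BFBt preconditioner \cite{elman}. Bounds independent of $K$ are known for a fixed interface resolved by the mesh \cite{or}, while the general bounds in \cite{go,rudi} depend on the viscosity field. Since scalar Poisson systems with arbitrary weights can be solved in nearly linear time \cite{st}, one may hope that better weights, or a few more Poisson solves, would give a Stokes preconditioner that is robust for all viscosity fields.

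In this paper, we show that this is impossible, and we determine the best possible worst-case exponents of $K$. We consider all preconditioners composed of stencil operations, exact velocity solves and exact scalar Poisson solves, whose coefficients are arbitrary functions of nearby viscosities (Definition \ref{def:local}). A parameter $q$ bounds the radius of dependence, the number of work variables per cell and the number of different Poisson matrices. A parameter $\Lambda$ bounds the coefficients and the norms of the inverses involved. For the usual preconditioners, $q$ is a constant and $\Lambda$ is a power of $nK$. Put
\begin{equation}\label{Theta}
\Theta=(q\log\Lambda)^{C_*},
\end{equation}
where $C_*$ is a sufficiently large absolute constant. We obtain the following results.
\begin{itemize}
\item Suppose that a symmetric positive definite approximation of the inverse Schur complement uses $Q$ steps, and that $n\ge Q\Theta$. Then some viscosity field gives a condition number above $K/(Q^2\Theta)$. This remains true after any $n^2/(Q^2\Theta)$ eigenvalues are discarded (Theorem \ref{th:eig}).
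\item Suppose that GMRES is preconditioned with at most $q$ steps, with no symmetry assumed. Then for some viscosity field and right-hand side it needs more than $\min(K^{1/2},n^{1/5})/\Theta$ iterations to halve the residual (Theorem \ref{th:gmres}).
\end{itemize}
Both results hold for $\theta=0,1$, for arithmetic and harmonic averaging of the viscosity, and for steady flow or time steps $\Delta t\ge\rho h^2/\mu_{\min}$. In the steady case, the estimate of \cite{cai} yields the matching upper bounds $O(1+K/Q^2)$ and $O(\sqrt K\log(nK))$ with no viscosity weights at all (Proposition \ref{prop:upper}). To our knowledge, no lower bound of this kind was known for the whole class.

Lower bounds of order $\sqrt K$ are classical for methods that see a positive definite matrix of condition number $K$ only through matrix-vector products \cite{ny}; see also \cite{dem}. They do not apply here, because the preconditioner reads the coefficients and one Poisson solve couples the whole grid. Hardness results for trusses \cite{kz} and Maxwell's equations \cite{aug} are reductions from general linear systems, so their consequences for solvers are conditional. Our proof builds chains of viscous mechanisms, each of which multiplies a signal by a sign that the Poisson matrices detect only weakly. Several ingredients come from elsewhere. The use of stiff inclusions to imitate a prescribed quadratic form is in the spirit of \cite{cs}. The parity argument goes back to \cite{mp}, and its use for many chains at once is modeled on direct product theorems such as \cite{sherstov}. We also use graph sparsification \cite{bss} and the colorful Helly theorem \cite{barany}.

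Section 2 describes the discretization, the preconditioners and the mechanisms. Section 3 contains the eigenvalue and GMRES analysis, and section 4 discusses its scope. Throughout, $C$ and $c$ are positive absolute constants that may change from line to line, and all norms are Euclidean or spectral.

\section{Discretizations and preconditioners}

\subsection{Time and spatial discretizations}
We use the backward Euler scheme and the staggered (MAC) grid, scaled so that $h=1$, $\Omega=(0,n)^2$ and $\mu_{\min}=1$. Pressures are located at cell centers. The components of $\ub=(u,v)$ are located at the midpoints of vertical and horizontal faces. Fix $K\ge2$. A {\em two-fluid viscosity} assigns $1$ or $K$ to every cell. The viscosity at a grid node is the mean over the adjacent cells, and we fix either the arithmetic or the harmonic mean. With $D^x,D^y$ the centered differences, the velocity operator is defined by
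\begin{equation}\label{energy}
\begin{split}
(A\ub,\ub)=\alpha|\ub|^2&+(1+\theta)\sum_{\rm cells}\mu\big[(D^xu)^2+(D^yv)^2\big]\\
&+\sum_{\rm nodes}\mu\big[(D^yu)^2+(D^xv)^2+2\theta D^yu\,D^xv\big].
\end{split}
\end{equation}
Wall nodes have weight $1/2$ and use odd reflection, as in \cite{cai}. We assume that $\alpha=\rho h^2/(\mu_{\min}\Delta t)$ lies in $[0,1]$. The steady problem is $\alpha=0$.

Let $G$ be the discrete gradient, $D=-G^*$ the divergence, $L$ the vector Laplacian and $L^c=DG$. The saddle point matrix and its Schur complement are
$$
M=\left[\begin{array}{cc}A&G\\-D&0\end{array}\right],\qquad S=G^*A^{-1}G.
$$
We invert $S$ and $L^c$ on the space ${\bf P}$ of pressures with mean zero, and $M$ on its range ${\bf H}=\{(\ub,p):p\in{\bf P}\}$. For $\mu\equiv1$, summation by parts gives $A=\alpha I-L+\theta GG^*$. Since every term of (\ref{energy}) is nonnegative,
\begin{equation}\label{compare}
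-L\le A-\alpha I\le 2K(-L).
\end{equation}
We have $-L\ge n^{-2}I$, and $G^*G\ge n^{-2}I$ on ${\bf P}$. Hence $A$, $S$, $M$ and their inverses have norms at most $(nK)^C$. For $g\in{\bf P}$ and $f=(0,g)$,
\begin{equation}\label{variational}
(S^{-1}g,g)=\min\{(A\ub,\ub):G^*\ub=g\}=-(M^{-1}f,f).
\end{equation}

\subsection{Projection method based and related preconditioners}
The projection preconditioner of \cite{griffith,cai,cnbgd} is
\begin{equation}\label{P1}
P_1^{-1}=\left[\begin{array}{cc}I&G(L^c)^{-1}\\0&\mathbb S^{-1}\end{array}\right]
\left[\begin{array}{cc}I&0\\-D&-I\end{array}\right]
\left[\begin{array}{cc}A^{-1}&0\\0&I\end{array}\right],
\end{equation}
where $\mathbb S^{-1}$ approximates $S^{-1}$. Typical choices, followed by removal of the mean, are
\begin{equation}\label{choices}
\alpha(-L^c)^{-1}+(1+\theta)\,{\rm diag}(\mu)\quad\mbox{and}\quad (G^*WG)^{-1}G^*WAWG(G^*WG)^{-1}.
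\end{equation}
Here $W$ is diagonal, for instance $I$, ${\rm diag}(A)^{-1}$ or a power of the local viscosity. The following definition allows general weights and general factorizations. A {\em grid vector} has components attached to cells, at most $q$ to each cell.

\begin{definition}\label{def:local}
Let $q\ge3$ be an integer and $\Lambda\ge qn^2K$. All conditions below are required for every two-fluid viscosity.

A matrix between grid vectors is {\em local} if its entries are bounded by $\Lambda$, the entry $(i,j)$ vanishes when the cells of $i$ and $j$ are more than $q$ apart, and this entry depends only on the viscosities within distance $q$ of the cell of $i$. A {\em Poisson matrix} is a symmetric local matrix $\cL\ge\Lambda^{-1}I$ with nonpositive off-diagonal entries and nonnegative row sums.

A {\em step} multiplies a grid vector by a local matrix, or applies one of the following to a fixed set of its components: $A^{-1}$, the inverse of a Poisson matrix, or removal of the mean. An operator is {\em locally assembled with $Q$ steps} if it is the product of a fixed sequence of $Q$ steps in which at most $q$ different Poisson matrices occur.
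\end{definition}

The dependence on the viscosity is arbitrary. It may be discontinuous and may vary with the position, $n$ and $K$. The matrices $A$ and $M$ are local, and every step has norm at most $\Lambda^2$. We write $\ell=\log\Lambda$.

{\bf Remark 1.} Sums of products are obtained by carrying extra components. If $\cL$ is a singular Neumann matrix, its inverse on ${\bf P}$ is $\Pi(\cL+ee^T)^{-1}\Pi$, where $e$ is a coordinate vector and $\Pi$ removes the mean. Thus (\ref{P1}), the block triangular and block diagonal preconditioners with (\ref{choices}), and SIMPLE are all locally assembled, with constant $q,Q$ and $\Lambda=(nK)^{O(1)}$.

\subsection{Representation of matrices by viscosity fields}
Call a cell {\em stiff} if $\mu=K$ there. Call a node stiff if at least one adjacent cell is stiff (arithmetic mean), or if all four are (harmonic mean). Stiff nodes have $\mu\ge K/4$ and other nodes have $\mu\le4$. In our constructions, no stiff cell touches a wall. The {\em stiff strains} are $D^xu,D^yv$ at stiff cells and $D^yu+D^xv$ at stiff nodes. By (\ref{energy}), the sum of their squares is at most $8(A\ub,\ub)/K$. A {\em rigid motion} is a field $(U-\omega(y-y_0),V+\omega(x-x_0))$ sampled on the faces.

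{\em Tiles.} We use tiles of $12\times12$ cells and label each tile edge as a {\em weld}, a {\em slide} or {\em open}. The stiff cells of the tile $[0,12]^2$ consist of the core $[2,10]^2$ and one arm for each edge that is not open. The east arm is $[10,12]\times[2,10]$ for a weld and $[10,11]\times[2,10]$ for a slide. With the harmonic mean, a slide arm also has the two teeth $[11,12]\times([2,4]\cup[6,8])$. West arms are obtained by a half turn about the center, and north and south arms by exchanging $x$ and $y$.

{\em Sites.} A site consists of $5\times5$ tiles. Write $ij$ for its tile in column $i$ and row $j$, counted from the lower left, and $ij|i'j'$ for an edge between tiles. There are five types of site. Every edge not listed below is a slide.
\begin{center}
\begin{tabular}{|l|l|l|}
\hline
type&welds&open edges\\ \hline
blank&&\\
adder&$12|22,\ 14|24,\ 23|33$&$22|32,\ 22|23,\ 24|34,\ 23|24$\\
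source&&$22|32,\ 24|34$\\
ground&$33|34$&\\
cut&&$33|34,\ 43|44$\\ \hline
\end{tabular}
\end{center}
A {\em chamber} is a connected component of the union of the open edges. Adders and sources have a lower and an upper chamber, and a cut has one chamber. A source site $[0,60]^2$ of {\em strength} $b$ carries $g=12b$ in the cell with lower left corner $(24,36)$, and $g=-12b$ in the cell with lower left corner $(24,24)$. These values are assigned to its upper and lower chamber, respectively. Everywhere else $g=0$. We denote the value assigned to a chamber $\mathcal K$ by $g_{\mathcal K}$.

Suppose that each tile has a translation velocity $(U,V)$. For an edge $e$, let $\delta_e$ be the jump of the normal component, right minus left or upper minus lower. The {\em mechanism equations} are
\begin{equation}\label{mech}
\delta_e=0\mbox{ on slides},\qquad (U,V)\mbox{ is equal across welds},\qquad 12\sum_{e\subset\mathcal K}\delta_e=-g_{\mathcal K}.
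\end{equation}

\begin{lemma}\label{lem:mech}
(i) Suppose that $G^*\ub=g$ and that the stiff strains vanish on an edge-connected union of sites. After subtraction of one rigid motion, $\ub$ is a translation on the faces of the stiff cells of each tile of this union, and these translations satisfy (\ref{mech}).

(ii) Suppose that translations satisfy (\ref{mech}) on a rectangular array of sites and vanish on its outermost tiles. Then there is $\ub$ with $G^*\ub=g$ and $(A\ub,\ub)\le C\sum_{\rm tiles}(U^2+V^2)$.
\end{lemma}
\begin{proof}
(i) On a $2\times2$ square of stiff cells, $u$ is constant along rows, $v$ is constant along columns, and $D^yu=-D^xv$ at the center. So $\ub$ is a rigid motion on its twelve faces. Two such squares that share two cells have the same rigid motion. Hence each tile has one rigid motion, and welded tiles have the same one.

Consider a slide between $[0,12]^2$ and its east neighbor, with motions ${\bf r}$ and ${\bf r}'$. With the arithmetic mean, the strains at the nodes $(11,j)$, $3\le j\le9$, show that $v$ agrees with ${\bf r}$ at $(11.5,j)$. The equation $D\ub=0$ in $[11,12]\times[3,9]$ then shows that $u$ agrees with ${\bf r}$ on $\{12\}\times[3,9]$. The same holds for ${\bf r}'$. With the harmonic mean, consider the notches $[11,12]\times[4,6]$ and $[12,13]\times[6,8]$. Each has three sides on stiff cells of one tile and its fourth side on a tooth of the other, and its net outflow is zero.

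In both cases, the first components of ${\bf r}$ and ${\bf r}'$ agree at $y=5$ and $y=7$. So the angular velocities agree, and so do the normal velocities. In both cases, and also for a weld, $v$ agrees with ${\bf r}$ on $[6,12]\times\{6\}$ and with ${\bf r}'$ on $[12,18]\times\{6\}$. Horizontal edges are treated in the same way.

All tiles are connected through slides and welds, so we may subtract their common rotation. The flux across the segment joining the two tile centers above is then $6(V+V')$. Now sum $D\ub$ over the $12\times12$ squares centered at the tile vertices of a chamber. A side that crosses an open edge is shared by two of these squares, so we may use the same flux formula on it without changing the sum. Each square then contributes $6\sum\delta_e$, summed over the four edges at its center. The total is $12\sum_{e\subset\mathcal K}\delta_e$, which proves (\ref{mech}).

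(ii) Give every face inside a tile the translation velocity of that tile. Give every face on a tile edge the normal velocity of the tile to its left or below it, and extend by zero outside the array. All four differences in (\ref{energy}) vanish wherever they are evaluated at a stiff cell or node. The divergence is supported in cells along open edges, and its sum along a chamber is $12\sum\delta_e=-g_{\mathcal K}$.

The cells touching a chamber are connected through faces that have an endpoint on the chamber. These faces occur in no term of a stiff cell or node, since stiff cells are at distance at least $2$ from open edges. By changing the values on these faces, we move the divergence into the prescribed cell, or remove it if $g_{\mathcal K}=0$. The change is bounded by $C\sum_{e\subset\mathcal K}|\delta_e|$. Only terms with $\mu\le4$ contribute to (\ref{energy}), and the bound follows.
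\qquad\end{proof}

A {\em lattice matrix of width $d$} is a matrix $B$ with entries $0$ and $1$, whose rows and columns are indexed by $\{1,\dots,N\}^2\times\{1,\dots,d\}$. An entry may be nonzero only if its two lattice points differ by at most one in each coordinate.

We represent $B$ by an array of {\em blocks}, indexed by $\{0,\dots,N+2\}^2$. Each block has $(5d+2)\times(5d+2)$ sites, and its outer $d$ layers of sites are blank. In the central part, the first two columns are reserved for grounds and sources, respectively. The first row is reserved for cuts and the second row is blank. The remaining $3d$ columns and $3d$ rows are {\em tracks}, labeled by $(\mathbb Z/3\mathbb Z)\times\{1,\dots,d\}$.
\begin{itemize}
\item The unknown $(i,j,m)$ occupies the vertical track $(j\bmod3,m)$ of block column $i$, between cuts in block rows $j-1$ and $j+2$.
\item The equation $(i,j,m)$ occupies the horizontal track $(i\bmod3,m)$ of block row $j$, between grounds in block columns $i-1$ and $i+2$. It has one source, in block column $i$.
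\item If an entry of $B$ equals $1$, the two corresponding segments cross, and we put an adder at the crossing. All remaining sites are blank.
\end{itemize}
The array fits at distance at least $2$ from the walls if $n\ge CdN$. Outside it we set $\mu=1$. For a right-hand side $b$, let $g_b\in{\bf P}$ give each source the corresponding component of $b$ as its strength. The map $b\mapsto g_b$ does not depend on $B$.

\begin{proposition}\label{prop:rep}
Let $\Phi(b)=\min_x\big(K|Bx-b|^2+|x|^2\big)$. For the viscosity just defined,
$$
(Cd^3)^{-1}\Phi(b)\le(S^{-1}g_b,g_b)\le Cd^3\,\Phi(b)\qquad\mbox{for all }b.
$$
In particular, the constants do not depend on $N$, $n$ or $K$.
\end{proposition}
\begin{proof}
Let $G^*\ub=g_b$. On the core of each tile, fit a rigid motion to $\ub$ by least squares. Denote its velocity at the tile center by $(U,V)$ and its angular velocity by $\omega$. For each site, define the vertical and horizontal signals
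$$
\xi=V_{31}-V_{11}-24\omega_{11},\qquad \eta=U_{14}-U_{13}+12\omega_{11}.
$$
Both vanish on rigid motions. Let $\xi^\uparrow$ be the vertical signal of the site above, and $\eta^\to$ the horizontal signal of the site to the right. If the stiff strains vanish on these three sites, then
\begin{equation}\label{signals}
\begin{gathered}
\xi^\uparrow=\xi\ \mbox{ except at a cut},\qquad \eta=0\ \mbox{ at a ground},\\
\eta^\to-\eta=\left\{\begin{array}{cl}\xi&\mbox{at an adder},\\-b&\mbox{at a source of strength }b,\\0&\mbox{otherwise}.\end{array}\right.
\end{gathered}
\end{equation}
Indeed, Lemma \ref{lem:mech}(i) lets us assume $\omega=0$ and (\ref{mech}). Then $U$ is constant along rows and $V$ along columns, except across open edges. A ground has $U_{34}=U_{33}$. In an adder, the welds give $V_{24}=V_{11}$ and $V_{23}=V_{31}$, and the upper chamber gives $U_{34}-U_{24}=V_{23}-V_{24}=\xi$. In a source, the upper chamber gives $U_{34}-U_{24}=-b$.

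In finite dimensions, a linear functional that vanishes on the kernel of a linear map is bounded by a multiple of the norm of the image. There are only finitely many configurations of three sites. Therefore, for general $\ub$, each relation in (\ref{signals}) holds with an error bounded by $C$ times the norm of the stiff strains on those sites.

Define each component of $x$ as the value of $\xi$ in the site just above the lower cut of its segment. Sum (\ref{signals}) along the segment of an equation and along the segments of its unknowns. This expresses the corresponding component of $Bx-b$ as a sum of at most $Cd^2$ errors. Each error occurs for at most $Cd$ equations. Hence $K|Bx-b|^2\le Cd^3(A\ub,\ub)$. Also $|x|^2\le C(A\ub,\ub)$, because $\xi$ vanishes when all strains in its site vanish. With (\ref{variational}), this proves the lower bound.

Conversely, let $x$ be given, and first take $b=Bx$. Let $\xi$ equal the components of $x$ on their segments, and let $\eta$ be the partial sums determined by (\ref{signals}). Both are zero off the segments. In each site set $V=\xi$ in column 3, $V=-\xi$ in column 4, $U=\eta$ in row 4 and $U=-\eta$ in row 2, switching to $\xi^\uparrow$ or $\eta^\to$ across open edges. In an adder set $V_{23}=\xi$. All other velocities are zero. The table shows that (\ref{mech}) holds. Lemma \ref{lem:mech}(ii) gives a field with $G^*\ub=g_{Bx}$ and energy at most $Cd^3|x|^2$.

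For general $b$, add a flux along the twelve faces between the two marked cells of each source. This supplies $g_{b-Bx}$ with energy at most $CK|b-Bx|^2$. The upper bound follows from (\ref{variational}).
\qquad\end{proof}

\section{Analysis}
We first record what is achieved without viscosity weights. We use the estimate $\beta^2I\le G^*(-L)^{-1}G\le I$ on ${\bf P}$, where $\beta>0$ is independent of $n$ \cite[section 3.1]{cai}.

\begin{proposition}\label{prop:upper}
Let $\alpha=0$. The following statements hold for every two-fluid viscosity.

(i) For each $j\ge1$, a fixed polynomial $\mathbb S^{-1}$ in $S$, locally assembled with $O(j)$ steps, constant $q$ and $\Lambda=(nK)^{O(1)}$, gives $\mathbb S^{-1}S$ a condition number at most $1+2K/(\beta j)^2$.

(ii) GMRES with (\ref{P1}) and $\mathbb S^{-1}=I$ reduces the residual by a factor $\epsilon\le1/2$ within $C\sqrt K\log(nK/\epsilon)$ iterations.
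\end{proposition}
\begin{proof}
By (\ref{compare}), the spectrum of $S$ on ${\bf P}$ lies in $[1/\kappa_0,1]$, with $\kappa_0=2K/\beta^2$. Let $\pi$ be the Chebyshev polynomial of degree $j$ for this interval, normalized by $\pi(0)=1$. On the interval, $|\pi|$ is bounded both by $(1+2j^2/\kappa_0)^{-1}$ and by $2e^{-2j/\sqrt{\kappa_0}}$. For (i), take $\mathbb S^{-1}=(I-\pi(S))S^{-1}$, evaluated by the three-term recurrence. For (ii), multiplication gives $P_1^{-1}M=\left[\begin{smallmatrix}I&Y\\0&S\end{smallmatrix}\right]$ with $\|Y\|\le(nK)^C$. The polynomial $(1-z)\pi(z)$ of this matrix is $\left[\begin{smallmatrix}0&-Y\pi(S)\\0&(I-S)\pi(S)\end{smallmatrix}\right]$. Passing to $MP_1^{-1}$ by similarity costs another factor $(nK)^C$.
\qquad\end{proof}

\subsection{Chains with hidden signs}
Fix a locally assembled operator, and hence a list of at most $q$ Poisson matrices. Put $w=\lceil C_1q^3\ell\rceil$, with $C_1$ a large absolute constant, and $d=w+4$.

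A {\em chain} of length $k$ occupies a translate of the lattice set $\{1,2\}\times\{0,\dots,k\}$. It has a scalar unknown $z_0$ at $(2,0)$. Its $i$th {\em link}, $1\le i\le k$, has the unknown $x_i\in\mathbb R^w$ at $(1,i)$, and the unknowns $x_i'\in\mathbb R^w$ and $z_i,z_i',z_i''\in\mathbb R$ at $(2,i)$. A link is specified by a matrix $X\in\{0,1\}^{w\times w}$ and two indices $l,m$. Its equations are
\begin{equation}\label{link}
\begin{gathered}
x_i'+Xx_i=0,\qquad x_i+z_{i-1}e_m=0,\\
z_i'+(x_i')_l=0,\qquad z_i''+(x_i')_l=0,\qquad z_i+z_{i-1}+z_i'+z_i''=0.
\end{gathered}
\end{equation}
The first vector equation is placed at $(1,i)$ and the others at $(2,i)$. They imply $z_i=(2X_{lm}-1)z_{i-1}$. We add the end equations $z_0=b_0$ at $(2,0)$ and $z_k=b_1$ at $(2,k)$. Disjoint chains, padded with zero rows and columns, form a lattice matrix of width $d$.

We call the block $(1,i)$ the {\em data block} of the link. The matrix $X$ affects the viscosity only in the central part of this block. The viscosity in this block depends neither on $l,m$ nor on other links.

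Let $\cL$ be $A$ or one of the Poisson matrices. It is a sum of semidefinite local terms. For $A$ these are the terms of (\ref{energy}). For a Poisson matrix they are $|\cL_{ij}|(e_i-e_j)(e_i-e_j)^T$ and $(\sum_j\cL_{ij})e_ie_i^T$. For a given data block, let $\mathcal I$ be the set of components in it that lie more than $3q$ cells from its boundary. Let $\cL'$ be the sum of the terms that involve $\mathcal I$, and let $\Gamma$ be the set of other components in these terms. Then $\Gamma$ lies in the block and $|\Gamma|\le Cq^2w$. Because of the blank margin, $\cL'$ depends only on $X$, and no other term depends on $X$. Let $\Sigma(X)$ be the Schur complement of $\cL'$ on $\Gamma$, obtained by minimizing over the values on $\mathcal I$.

\begin{lemma}\label{lem:twins}
For each data block there are matrices $X^+\ne X^-$ such that, for $A$ and for every Poisson matrix in the list,
\begin{equation}\label{twins}
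\Sigma(X^\pm)\le C\,\Sigma(X^\mp)+\Lambda^{-1}I.
\end{equation}
\end{lemma}
\begin{proof}
Consider a Poisson matrix. Gaussian elimination preserves nonpositive off-diagonal entries and nonnegative row sums. So $\Sigma(X)$ is the Laplacian of a weighted graph on $|\Gamma|+1$ vertices, with one vertex held at zero. By \cite{bss}, every weighted graph has a reweighted subgraph, with at most $C$ times as many edges as vertices, whose Laplacian lies between the original Laplacian and twice it. Here the weights of this subgraph are at most $\Lambda^C$. Round them up to multiples of a sufficiently small fixed power of $1/\Lambda$. The resulting matrix $\overline\Sigma$ satisfies
$$
\Sigma(X)\le\overline\Sigma\le2\Sigma(X)+\Lambda^{-1}I.
$$
There are at most $\Lambda^{C|\Gamma|}$ possible matrices $\overline\Sigma$, and thus at most $\exp(Cq^3w\ell)$ possibilities for the whole list. If $C_1$ is large, this is less than $2^{w^2}$. Two different matrices $X$ therefore give the same list, and they satisfy (\ref{twins}).

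For $A$, we show that $\Sigma(X')\le C\Sigma(X)$ for all $X,X'$. Let $\ub$ be given. In each site whose type differs for $X$ and $X'$, let ${\bf r}$ be the least squares fit to $\ub$ by a translation ($\theta=0$) or a rigid motion ($\theta=1$). These fields form the kernel of the viscous terms of the site. So, by finite dimensionality, $|\ub-{\bf r}|^2$ on the site is at most $C$ times the sum of those terms with $\mu=1$.

Replace $\ub$ by ${\bf r}$ on the faces that occur in terms of the stiff cells and nodes of this site for $X'$. Since the site is bounded by slides, these faces occur in no stiff term of another site. The stiff terms of the modified sites now vanish, and the other stiff terms are unchanged. All remaining viscous terms have $\mu\le4$, and $\alpha\le1$. Hence the energy of $\cL'$ for $X'$ at the new field is at most $C$ times its energy for $X$ at $\ub$. The values on $\Gamma$ have not changed, and the claim follows by minimization.
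\qquad\end{proof}

In each link, we now fix $l,m$ so that $X^+_{lm}=1$ and $X^-_{lm}=0$, exchanging the names of $X^\pm$ if necessary. The only remaining freedom is a sign for each link, which selects $X^+$ or $X^-$. The link multiplies $z$ by this sign. Let $a$ be the vector of all signs. The next lemma shows that the solves, although global, depend on $a$ essentially through polynomials of low degree.

\begin{lemma}\label{lem:degree}
Let $F(a)$ be a product of at most $Q$ steps whose Poisson matrices belong to the fixed list. For every integer $j\ge1$ there is a matrix polynomial $\widetilde F(a)$, of total degree at most $j+2Q$, such that $\|F(a)-\widetilde F(a)\|\le\Lambda^{CQ}e^{-cj}$ for all sign vectors $a$.
\end{lemma}
\begin{proof}
An entry of a local matrix depends on at most one sign, so it is affine in $a$. Removal of the mean does not depend on $a$. For a solve with $\cL$, let $\mathcal I$ now denote the union of the sets $\mathcal I$ of all data blocks, and $\mathcal O$ its complement. Block elimination gives
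$$
\cL^{-1}=\left[\begin{array}{cc}\cL_{\mathcal{II}}^{-1}&0\\0&0\end{array}\right]+EY^{-1}E^T,\qquad
E=\left[\begin{array}{c}-\cL_{\mathcal{II}}^{-1}\cL_{\mathcal{IO}}\\I\end{array}\right].
$$
The matrix $\cL_{\mathcal{II}}$ has one diagonal block for each link. Hence $\cL_{\mathcal{II}}^{-1}$ and $E$ are affine in $a$, and their norms are at most $\Lambda^C$. Moreover,
$$
Y(a)=\cL''+\sum_{{\rm links}\ i}\Sigma_i(X_i^{a_i})\ge\Lambda^{-1}I,
$$
where $\cL''\ge0$ does not depend on $a$. Put $\Delta(a)=\sum_i\Sigma_i(X_i^{-a_i})$, which is affine in $a$. Then $\widehat Y=Y+\Delta$ does not depend on $a$. The sets $\Gamma$ are disjoint, so (\ref{twins}) gives $\Delta\le CY$. Therefore $0\le\Delta\le\vartheta\widehat Y$ for an absolute constant $\vartheta<1$, and
$$
Y^{-1}=\sum_{i\ge0}(\widehat Y^{-1}\Delta)^i\,\widehat Y^{-1}.
$$
Thus every step is a series whose term of order $i$ has degree at most $i+2$ and norm at most $\Lambda^C\vartheta^i$. Multiply these series and keep the terms of total order at most $j$. The error is at most
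$$
\Lambda^{CQ}\sum_{i_1+\dots+i_Q>j}\vartheta^{i_1+\dots+i_Q}\le\Lambda^{CQ}\vartheta^{j/2}(1-\vartheta^{1/2})^{-Q},
$$
which proves the lemma.
\qquad\end{proof}

The Stokes solution behaves differently. Consider $s$ of the chains, and let $y_i$ be the product of the $k$ signs of chain $i$. Let $b_i^\pm$ be the right-hand side with $(b_0,b_1)=(1,\pm1)$ in chain $i$ and zero elsewhere. Put $\Phi_\pm(a)={\rm diag}(\Phi(b_i^\pm))$. Its $i$th entry depends only on chain $i$, and
\begin{equation}\label{gap}
\begin{gathered}
\tfrac12\le\Phi(b_i^\pm)\le2K,\\
\Phi(b_i^\pm)\le Cwk\ \mbox{ if }y_i=\pm1,\qquad \Phi(b_i^\pm)\ge\frac{cK}{wk}\ \mbox{ if }y_i=\mp1.
\end{gathered}
\end{equation}
The first line follows from $K(z_0-1)^2+z_0^2\ge1/2$ and from the choice $x=0$. If $y_i=\pm1$, the chain equations have a solution with entries $0,1,-1$, which gives the bound $Cwk$. If $y_i=\mp1$, elimination in (\ref{link}) expresses the number $2$ as a combination of at most $Cwk$ components of $Bx-b_i^\pm$, with coefficients bounded by $2$. The Cauchy--Schwarz inequality gives the last bound.

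Let $\cG_\pm$ be the matrix with the $s$ columns $g_{b_i^\pm}$. It does not depend on $a$, and $\|\cG_\pm\|\le C$. Since the chains are decoupled in $B$, Proposition \ref{prop:rep} gives
\begin{equation}\label{gram}
\Theta_0^{-1}\Phi_\pm(a)\le\cG_\pm^TS^{-1}\cG_\pm\le\Theta_0\Phi_\pm(a),\qquad\Theta_0=Cw^3.
\end{equation}
We next show that polynomials of low degree cannot imitate $\Phi_\pm$, even if an exceptional subspace is allowed. We use determinants because they are little affected by a few extreme eigenvalues.

\begin{lemma}\label{lem:det}
There is an absolute constant $c_0>0$ with the following property. Let $H\ge2$, let $r\ge0$ be an integer, and assume
\begin{equation}\label{three}
1\le\kappa\le c_0K/(wk)^2,\qquad J\log K\le c_0k,\qquad r\log H\le c_0s.
\end{equation}
Let $Z_\pm(a)$ be symmetric $s\times s$ matrix polynomials of degree at most $J$, with $\|Z_\pm(a)\|\le H$ for all $a\in\{-1,1\}^{sk}$. Then it is impossible that, for every $a$, there is $\lambda\ge1/H$ such that each of the two inequalities
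\begin{equation}\label{imitate}
\lambda\Phi_\pm(a)\le Z_\pm(a)\le\kappa\lambda\Phi_\pm(a)
\end{equation}
holds for the quadratic forms on a subspace of codimension at most $r$.
\end{lemma}
\begin{proof}
Suppose that (\ref{imitate}) holds as stated. The functions $f_\pm(a)=\det(Z_\pm(a)^2+H^{-2}I)$ are positive, and they are multilinear polynomials of degree at most $2sJ$ on the sign vectors. Let $\bar f_\pm(y)$ be their averages over all $a$ with given products $y=(y_1,\dots,y_s)$. A monomial averages to zero unless it contains all or none of the signs of each chain. So $\bar f_\pm$ has degree at most $m=\lfloor2sJ/k\rfloor$ in $y$.

Let $\mathcal B$ be the set of $y$ with at most $m$ entries $-1$. Expand $\bar f_+$ in the products $\prod_{i\in T}(1-y_i)/2$ with $|T|\le m$. By inclusion and exclusion, the coefficient of such a product has modulus at most $2^{|T|}\max_{\mathcal B}\bar f_+$. Summing over $T$, we obtain
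\begin{equation}\label{extrapolate}
\max\bar f_+\le3^s\max_{\mathcal B}\bar f_+.
\end{equation}

Take $a$ with $y\in\mathcal B$. Let $\zeta_i^\pm$ and $\phi_i^\pm$ be the eigenvalues of $Z_\pm$ and $\Phi_\pm$ in increasing order. The minimax principle and (\ref{imitate}) give
$$
\lambda\phi^\pm_{i-r}\le\zeta_i^\pm\le\kappa\lambda\phi^\pm_{i+r},\qquad r<i\le s-r.
$$
For these indices, $\zeta_i^\pm\ge1/(2H)$. By (\ref{gap}), $\phi_i^+\le Cwk$ for $i\le s-m$, and $\phi_i^-\ge cK/(wk)$ for $i>m$. Hence
$$
\frac{(\zeta_i^+)^2+H^{-2}}{(\zeta_i^-)^2+H^{-2}}\le\left\{\begin{array}{ll}
C(\kappa w^2k^2/K)^2\le Cc_0^2&\mbox{if }m+r<i\le s-m-r,\\
5(4\kappa K)^2\le K^C&\mbox{if }r<i\le s-r,\\
2H^4&\mbox{for every }i.\end{array}\right.
$$
For small $c_0$, (\ref{three}) implies $m+r\le s/4$, so the first case covers at least $s/2$ indices. Use the second bound for at most $2m$ indices and the third for the remaining $2r$. By (\ref{three}),
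$$
f_+(a)/f_-(a)\le(Cc_0^2)^{s/2}e^{Cc_0s}\le4^{-s}
$$
if $c_0$ is small enough. Averaging and using (\ref{extrapolate}) gives $\max\bar f_+\le(3/4)^s\max\bar f_-$. The same argument, with $\mathcal B$ centered at $(-1,\dots,-1)$, gives this inequality with $+$ and $-$ exchanged. Since both maxima are positive, this is a contradiction.
\qquad\end{proof}

\subsection{Analysis of the preconditioned Schur complement}
For (\ref{P1}), the matrix $P_1^{-1}M$ is block triangular with diagonal blocks $I$ and $\mathbb S^{-1}S$. The following theorem therefore describes its nontrivial eigenvalues. Recall that $\Theta$ is defined in (\ref{Theta}).

\begin{theorem}\label{th:eig}
Let $\mathbb S^{-1}$ be locally assembled with $Q$ steps. Assume that, for every two-fluid viscosity, it is a symmetric operator on ${\bf P}$ with $\mathbb S^{-1}\ge\Lambda^{-1}I$. Let $n\ge Q\Theta$, and put
$$
\kappa_*=\frac{K}{Q^2\Theta},\qquad r_*=\frac{n^2}{Q^2\Theta}.
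$$
Then there is a two-fluid viscosity for which
\begin{equation}\label{equiv}
\lambda S^{-1}\le\mathbb S^{-1}\le\kappa_*\lambda S^{-1}
\end{equation}
fails for every $\lambda>0$ and on every subspace of ${\bf P}$ of codimension at most $r_*$. In particular:

(i) For every $\lambda>0$, more than $r_*$ eigenvalues of $\mathbb S^{-1}S$ lie outside $[\lambda,\kappa_*\lambda]$.

(ii) The condition number of $(\mathbb S^{-1}+R_0)S$ exceeds $\kappa_*$ for every symmetric $R_0$ of rank at most $r_*$ with $\mathbb S^{-1}+R_0>0$. The correction $R_0$ may depend on the whole viscosity field.
\end{theorem}
\begin{proof}
We may assume $\kappa_*\ge1$. Put $J=\lceil C_2Q\ell\rceil$, with $C_2$ large, and $k=\lceil c_0^{-1}J\log K\rceil\le CQ\ell^2$. Since $n\ge Q\Theta$, the grid has room for $s\ge cn^2/(w^2k)$ chains of length $k$. In particular, $w\le n$ and $\Theta_0\le\Lambda^C$.

Suppose that, for each sign vector $a$, (\ref{equiv}) holds for some $\lambda$ on a subspace of codimension at most $r=\lfloor r_*\rfloor$. This subspace is nonzero, so $\lambda\ge(\Lambda K\|S^{-1}\|)^{-1}\ge\Lambda^{-C}$. By Lemma \ref{lem:degree}, for large $C_2$ there are symmetric matrix polynomials $Z_\pm$ of degree at most $J$ that differ from $\cG_\pm^T\mathbb S^{-1}\cG_\pm$ by at most $\lambda/(4\Theta_0)$ for every $a$. By (\ref{gram}) and $\Phi_\pm\ge I/2$,
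$$
\frac{\lambda}{2\Theta_0}\Phi_\pm\le Z_\pm\le2\kappa_*\Theta_0\lambda\Phi_\pm
$$
on subspaces of codimension at most $r$. Apply Lemma \ref{lem:det} with $\kappa=4\kappa_*\Theta_0^2$ and $H=\Lambda^{CQ}$. The second condition in (\ref{three}) holds by the choice of $k$. The first holds if $\Theta\ge Cw^8\ell^4$, and the third if $\Theta\ge Cw^2\ell^3$. Both are true for large $C_*$, and we have a contradiction.

For (i), consider the span of the eigenvectors of $\mathbb S^{-1}g=\sigma S^{-1}g$ with $\sigma\in[\lambda,\kappa_*\lambda]$. For (ii), consider the kernel of $R_0$.
\qquad\end{proof}

{\bf Remark 2.} For constant viscosity and steady flow, only $O(n)$ eigenvalues differ from $1$ \cite{cai}. For two fluids, fixed $q,Q$ and $\Lambda=(nK)^{O(1)}$, the number of bad eigenvalues can be proportional to the area, up to logarithms. By Proposition \ref{prop:upper}(i), the tradeoff $K/Q^2$ is optimal in the steady case up to the factor $\Theta$.

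\subsection{Analysis of GMRES}
Theorem \ref{th:eig} alone does not imply slow convergence of a Krylov method. The bad eigenvalues could form tight clusters, and GMRES adapts its polynomial to the viscosity and to the right-hand side. We remove this freedom by placing many groups of chains in one grid. We use the colorful Helly theorem of Lov\'asz \cite{barany}: {\em if $\mathcal F_0,\dots,\mathcal F_\nu$ are finite families of compact convex sets in $\mathbb R^\nu$, and every choice of one set from each family has a common point, then all sets of some family $\mathcal F_j$ have a common point.}

\begin{theorem}\label{th:gmres}
Let $P^{-1}$ be locally assembled with at most $q$ steps. Assume that $|MP^{-1}f|\ge\Lambda^{-1}|f|$ for all $f\in{\bf H}$ and all two-fluid viscosities. Let $t$ be an integer with
$$
1\le t\le\min(K^{1/2},n^{1/5})/\Theta.
$$
Then there are a two-fluid viscosity and $f\in{\bf H}$ such that $|\pi(MP^{-1})f|>\frac12|f|$ for every polynomial $\pi$ of degree at most $t$ with $\pi(0)=1$. Thus $t$ iterations of preconditioned GMRES, started from zero in exact arithmetic, do not halve the residual.
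\end{theorem}
\begin{proof}
Suppose the contrary, and write $T=MP^{-1}$. Let $\epsilon=\Lambda^{-C_3}$ with $C_3$ large, $\nu=t\lceil\log_2(1/\epsilon)\rceil$ and $Q=\nu(q+1)$. By repeated halving, $\nu$ iterations reduce every residual in ${\bf H}$ by the factor $\epsilon$, for every two-fluid viscosity. For $\gamma\in\mathbb R^\nu$, define
$$
R(\gamma)=P^{-1}\sum_{i=1}^\nu\gamma_iT^{i-1},\qquad \mathcal E(\gamma)=(I-MR(\gamma))|_{\bf H}.
$$

{\em Step 1: one polynomial for each viscosity.} Fix the viscosity and $f\in{\bf H}$. Let $\pi$ minimize $|\pi(T)f|$ among polynomials of degree at most $\nu$ with $\pi(0)=1$, and take a minimizer of least degree. It is also a minimizer among complex polynomials. Write $\pi(z)=(1-z/\sigma)\pi_1(z)$ and $f_1=\pi_1(T)f$. We have $f_1\ne0$, since otherwise the real part of $\pi_1$ would be a minimizer of lower degree. By minimality, $Tf_1/\sigma$ is the orthogonal projection of $f_1$ on the span of $Tf_1$. Hence $|\sigma|\ge|Tf_1|/|f_1|\ge1/\Lambda$ for every root $\sigma$, and the coefficients of $\pi$ are bounded by $(2\Lambda)^\nu$.

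Since $\|T^i\|\le\Lambda^{2Q}$ for $i\le\nu$, the cube $\max|\gamma_i|\le(2\Lambda)^\nu$ has a net of at most $2^{r_0}$ points, with an integer $r_0\le C\nu Q\ell$, that approximates each $\mathcal E(\gamma)$ within $\epsilon$. Let $f$ be a standard Gaussian vector in ${\bf H}$. With probability at least $1/2$ we have $|f|^2\le2\Lambda$, and then some net point satisfies $|\mathcal E(\gamma)f|\le3\epsilon\sqrt\Lambda$. Suppose that $\mathcal E(\gamma)$ has more than $r_0$ singular values above $6\epsilon\sqrt\Lambda$. Then this inequality forces $r_0+1$ independent standard Gaussians into $[-\frac12,\frac12]$, which has probability less than $2^{-r_0-1}$. By the union bound, this cannot be the case for all net points. So for some $\gamma$ in the cube,
\begin{equation}\label{lowrank}
\mathcal E(\gamma)=\mathcal E_1+\mathcal E_2,\qquad\|\mathcal E_1\|\le6\epsilon\sqrt\Lambda,\qquad{\rm rank}\,\mathcal E_2\le r_0.
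\end{equation}

{\em Step 2: groups of chains.} Put $J=\lceil C_4Q\ell\rceil$ and $k=\lceil c_0^{-1}J\log K\rceil$. Let $N_1$ be the least multiple of $2(k+1)$ above $C_5Q^3q^2w\ell k$. The constants $C_3,C_4,C_5$ are chosen large in this order. Take $\nu+1$ disjoint $N_1\times N_1$ lattice squares, and fill each with a group of $s=N_1^2/(2k+2)$ chains. This requires a grid of side $Cw\nu N_1\le t^5(q\ell)^C$, which is at most $n$ for large $C_*$.

Write $a=(a^0,\dots,a^\nu)$ for the signs of the groups. For each $a$, fix $\gamma(a)$ satisfying (\ref{lowrank}). For group $j$, let $F_\pm$ have the columns $(0,g_{b_i^\pm})$, and let $Z^j_\pm(\gamma,a)$ be the symmetric part of $-F_\pm^TR(\gamma)F_\pm$. This is linear in $\gamma$. By (\ref{variational}),
$$
-F_\pm^TR(\gamma)F_\pm=\cG_\pm^TS^{-1}\cG_\pm+F_\pm^TM^{-1}\mathcal E(\gamma)F_\pm.
$$
For large $C_3$, the contribution of $\mathcal E_1$ has norm at most $1/(4\Theta_0)$. So (\ref{gram}) gives
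\begin{equation}\label{group}
(2\Theta_0)^{-1}\Phi_\pm(a^j)\le Z^j_\pm(\gamma(a),a)\le2\Theta_0\Phi_\pm(a^j)
\end{equation}
on subspaces of codimension at most $2r_0$.

{\em Step 3: the groups interact through matrices of low rank.} Split each grid vector into its components inside and outside the $N_1\times N_1$ square of blocks of group $j$. A local matrix differs from its block diagonal part by a matrix of rank at most $Cq^2wN_1$. Its inner diagonal block depends only on $a^j$. The inverse of a positive definite local matrix differs from the inverse of its block diagonal part by a matrix of the same rank. Removal of the mean differs from the identity by rank one.

In a product, these ranks add. Evaluate $R(\gamma)$ by Horner's rule, which uses at most $Q$ steps and additions of multiples of $I$. It follows that $R(\gamma)$ differs by rank at most $CQq^2wN_1$ from a block diagonal matrix whose inner block depends only on $\gamma$ and $a^j$. The columns of $F_\pm$ are supported inside the square. Let $\bar a^j$ agree with $a$ on group $j$ and equal $+1$ elsewhere. Then
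\begin{equation}\label{decouple}
{\rm rank}\big(Z^j_\pm(\gamma,a)-Z^j_\pm(\gamma,\bar a^j)\big)\le CQq^2wN_1\qquad\mbox{for all }\gamma.
\end{equation}

{\em Step 4: one polynomial for all signs of a group.} For each $j$ and each sign vector $a^j$, let $\mathcal C_j(a^j)$ be the convex hull of the points $\gamma(a')$, where $a'$ ranges over the sign vectors that equal $a^j$ on group $j$. For any choice $a^0,\dots,a^\nu$, the point $\gamma(a^0,\dots,a^\nu)$ belongs to all the sets $\mathcal C_j(a^j)$. By the colorful Helly theorem, there are $j$ and $\gamma^*$ such that $\gamma^*\in\mathcal C_j(a^j)$ for every $a^j$.

Fix $a^j$. By Carath\'eodory's theorem, $\gamma^*$ is a convex combination of $\nu+1$ of the points $\gamma(a')$ that define $\mathcal C_j(a^j)$. Apply (\ref{group}) and (\ref{decouple}) to each of them, intersect the subspaces, and use linearity in $\gamma$. This gives
$$
(2\Theta_0)^{-1}\Phi_\pm(a^j)\le Z^j_\pm(\gamma^*,\bar a^j)\le2\Theta_0\Phi_\pm(a^j)
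$$
on subspaces of codimension at most an integer $r$ with
$$
r\le(\nu+1)(2r_0+CQq^2wN_1)\le CQ^2q^2wN_1.
$$

The vector $\gamma^*$ does not depend on $a^j$, and its entries are bounded by $(2\Lambda)^\nu$. Apply Lemma \ref{lem:degree} to the $\nu$ products in $R(\gamma^*)$. For large $C_4$, we obtain symmetric matrix polynomials in $a^j$, of degree at most $J$, within $1/(8\Theta_0)$ of $Z^j_\pm(\gamma^*,\bar a^j)$. They satisfy (\ref{imitate}) with $\lambda=1/(4\Theta_0)$, $\kappa=12\Theta_0^2$ and $H=\Lambda^{CQ}$.

It remains to check (\ref{three}). Since $\Theta_0wk\le t(q\ell)^C$ and $K\ge t^2\Theta^2$, the first condition holds for large $C_*$. The second holds by the choice of $k$. The third holds for large $C_5$, because $r\log H\le CQ^3q^2w\ell N_1$ and $s=N_1^2/(2k+2)$. This contradicts Lemma \ref{lem:det}.
\qquad\end{proof}

{\bf Remark 3.} Theorem \ref{th:gmres} bounds the true residual of every vector in the preconditioned Krylov space. It therefore also covers left preconditioning, restarts and MINRES. Let $\alpha=0$, let $q$ be a sufficiently large constant, and let $K^{5/2}\le n\le K^{O(1)}$ and $\Lambda=(nK)^{O(1)}$. Together with Proposition \ref{prop:upper}(ii), the theorem shows that the best worst-case iteration count in the class is $K^{1/2}$, up to powers of $\log K$.

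\section{Concluding Remarks}
For two-fluid Stokes flow on a planar staggered grid, no local choice of weights and no fixed number of additional Poisson solves makes a projection preconditioner robust in the contrast. In the steady case and on sufficiently fine grids, the best worst-case orders are $K$ for the condition number and $\sqrt K$ for GMRES, up to logarithms. The pressure step analyzed in \cite{cai} for constant viscosity already attains them. The obstruction lies in the incompressibility constraint, since exact velocity solves are allowed throughout and the stiff fluid consists of particles of bounded size.

The results are asymptotic. The power of the logarithm has not been optimized, and we report no numerical experiments. The hard viscosity field depends on the preconditioner and has gaps at the scale of one or two cells. There is thus no conflict with the bounds for resolved interfaces in \cite{or}, or with the good performance observed in \cite{cnbgd,rudi}.

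Definition \ref{def:local} excludes solves with augmented Lagrangian velocity operators \cite{ssw}. It also excludes coefficients computed from large parts of the viscosity field, such as multigrid coarse operators, apart from the corrections allowed in Theorem \ref{th:eig}(ii). A preconditioner that is robust for all viscosity fields needs some ingredient outside the class. We do not know the optimal exponents for viscosity fields that the grid resolves.

\begin{thebibliography}{99}
\bibitem{aug} {\sc Y. Augenstein}, {\em Maxwell's equations are universal for sparse linear algebra}, arXiv:2610.38913, 2026.
\bibitem{barany} {\sc I. B\'ar\'any}, {\em A generalization of Carath\'eodory's theorem}, Discrete Math., 40 (1982), pp.~141--152.
\bibitem{bss} {\sc J. Batson, D. A. Spielman, and N. Srivastava}, {\em Twice-Ramanujan sparsifiers}, SIAM J. Comput., 41 (2012), pp.~1704--1721.
\bibitem{cai} {\sc M. Cai}, {\em Analysis of some projection method based preconditioners for models of incompressible flow}, arXiv:1310.1059, 2013.
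\bibitem{cnbgd} {\sc M. Cai, A. Nonaka, J. B. Bell, B. E. Griffith, and A. Donev}, {\em Efficient variable-coefficient finite-volume Stokes solvers}, Commun. Comput. Phys., 16 (2014), pp.~1263--1297.
\bibitem{cs} {\sc M. Camar-Eddine and P. Seppecher}, {\em Determination of the closure of the set of elasticity functionals}, Arch. Ration. Mech. Anal., 170 (2003), pp.~211--245.
\bibitem{dem} {\sc M. Derezi\'nski, E. N. Epperly, and R. A. Meyer}, {\em The matrix-vector complexity of $Ax=b$}, arXiv:2602.04842, 2026.
\bibitem{elman} {\sc H. C. Elman}, {\em Preconditioning for the steady-state Navier--Stokes equations with low viscosity}, SIAM J. Sci. Comput., 20 (1999), pp.~1299--1316.
\bibitem{griffith} {\sc B. E. Griffith}, {\em An accurate and efficient method for the incompressible Navier--Stokes equations using the projection method as a preconditioner}, J. Comput. Phys., 228 (2009), pp.~7565--7595.
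\bibitem{go} {\sc P. P. Grinevich and M. A. Olshanskii}, {\em An iterative method for the Stokes-type problem with variable viscosity}, SIAM J. Sci. Comput., 31 (2009), pp.~3959--3978.
\bibitem{kz} {\sc R. Kyng and P. Zhang}, {\em Hardness results for structured linear systems}, in Proc. 58th IEEE Symposium on Foundations of Computer Science, 2017.
\bibitem{may} {\sc D. A. May and L. Moresi}, {\em Preconditioned iterative methods for Stokes flow problems arising in computational geodynamics}, Phys. Earth Planet. Inter., 171 (2008), pp.~33--47.
\bibitem{mp} {\sc M. Minsky and S. Papert}, {\em Perceptrons}, MIT Press, 1969.
\bibitem{ny} {\sc A. S. Nemirovsky and D. B. Yudin}, {\em Problem Complexity and Method Efficiency in Optimization}, Wiley, 1983.
\bibitem{or} {\sc M. A. Olshanskii and A. Reusken}, {\em Analysis of a Stokes interface problem}, Numer. Math., 103 (2006), pp.~129--149.
\bibitem{rudi} {\sc J. Rudi, G. Stadler, and O. Ghattas}, {\em Weighted BFBT preconditioner for Stokes flow problems with highly heterogeneous viscosity}, SIAM J. Sci. Comput., 39 (2017), pp.~S272--S297.
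\bibitem{sherstov} {\sc A. A. Sherstov}, {\em Strong direct product theorems for quantum communication and query complexity}, SIAM J. Comput., 41 (2012), pp.~1122--1165.
\bibitem{ssw} {\sc Y. Shih, G. Stadler, and F. Wechsung}, {\em Robust multigrid techniques for augmented Lagrangian preconditioning of incompressible Stokes equations with extreme viscosity variations}, arXiv:2107.00820, 2021.
\bibitem{st} {\sc D. A. Spielman and S.-H. Teng}, {\em Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems}, SIAM J. Matrix Anal. Appl., 35 (2014), pp.~835--885.
\end{thebibliography}

\end{document}
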